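\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Non-separable Hamiltonians and Lasry--Lions monotonicity]
{Mean Field Games Master Equations with Non-separable Hamiltonians
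and Lasry--Lions Monotone Terminal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a structural condition on non-separable, non-local
Hamiltonians, called \emph{coarse monotonicity}. Under it, the master
equation with smooth data, non-degenerate idiosyncratic noise and common
noise is well-posed on every time horizon for every Lasry--Lions monotone
terminal cost. If the condition holds only for bounded momenta, a matching
a priori gradient bound is required. No convexity in the state variable is
assumed. Lasry--Lions monotonicity itself is propagated only by separable
Hamiltonians, and we propagate instead the monotonicity of the solution
plus a smoothed entropy. Under suitable uniform bounds, the condition
covers short-range congestion models satisfying a strict form of Lions'
inequality. It also covers spatially decaying interactions of any sign,
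once a sufficiently strong crowd aversion is added. The thresholds do not
depend on the horizon.
\end{abstract}

\maketitle

\section{Introduction}

Fix a horizon $T>0$ and a common noise intensity $\beta\ge0$, and write
$\widehat\beta^2=1+\beta^2$. Let $\cP_2$ be the space of probability
measures on $\R^d$ with finite second moment. Given a Hamiltonian
$H(x,\mu,p)$ and a terminal cost $G(x,\mu)$, we look for a function $V$ on
$[0,T]\times\R^d\times\cP_2$ solving the master equation
\begin{equation}\label{master}
-\pa_tV-\tfrac{\widehat\beta^2}{2}\Delta_xV+H(x,\mu,\pa_xV)-\mathcal NV=0,
\qquad V(T,\cdot,\cdot)=G.
\end{equation}
Here, with $\tilde\xi,\bar\xi$ independent and of law $\mu$,
\begin{align*}
\mathcal NV=\operatorname{tr}\E\Big[&\tfrac{\widehat\beta^2}{2}
\pa_{\tilde x\mu}V(t,x,\mu,\tilde\xi)
+\tfrac{\beta^2}{2}\pa_{\mu\mu}V(t,x,\mu,\bar\xi,\tilde\xi)
+\beta^2\pa_{x\mu}V(t,x,\mu,\tilde\xi)\\
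&-\pa_\mu V(t,x,\mu,\tilde\xi)\,
\pa_pH\big(\tilde\xi,\mu,\pa_xV(t,\tilde\xi,\mu)\big)^\top\Big].
\end{align*}
The data are smooth, hence non-local in $\mu$, and $H$ is strictly convex
in $p$. The Hamiltonian is \emph{separable} if
\begin{equation}\label{sep}
H(x,\mu,p)=H_0(x,p)-F(x,\mu).
\end{equation}

There are two main theories of global classical solutions to
\eqref{master}. The first asks that $G$ and $F$ satisfy the Lasry--Lions
condition \cite{LL}
\begin{equation}\label{LLmon}
\int\big[U(x,\mu')-U(x,\mu)\big](\mu'-\mu)(dx)\ge0,
\qquad\mu,\mu'\in\cP_2 ;
\end{equation}
see \cite{CDLL,CD,CCD}. It needs no convexity in $x$, but it needs
\eqref{sep}. The second is based on displacement monotonicity. With it,
Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} reached non-separable
Hamiltonians, and \cite{BMM} extended the result to degenerate noise. It
forces $G$ to be convex and $H$ to be concave in $x$. For $H$ strongly
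convex in $p$, the semi-monotone and anti-monotone variants
\cite{MZ1,MZ2} reduce to it by a substitution $p\mapsto p-cx$; see
\cite{BM}. Neither theory applies to the basic congestion model
\begin{equation}\label{cong}
H(x,\mu,p)=\frac{|p|^2}{2\,(1+\phi_\ell*\mu(x))^\alpha},
\end{equation}
where $\phi_\ell$ is a kernel of range $\ell$.

Remarks 4.2(iii) and 5.3(i) of \cite{GMMZ} ask for conditions on a
non-separable $H$ under which $V$ inherits \eqref{LLmon}, or at least a
weakened form of it that suffices for global well-posedness. The recent
paper \cite{MO} still records that, for regularizing couplings, a
Lasry--Lions theory is available only in the separable case. We answer
both questions. The first has a negative answer: if \eqref{LLmon} is
propagated for all monotone $G$, then $H$ is separable
(Proposition \ref{prop-rigid}). Our main result is a positive answer to
the second.

To describe it, perturb $\mu$ into $(1+\e\theta)\mu$, and let $D_\theta$
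be the derivative in $\e$ at $0$. We call $H$ \emph{coarsely monotone} if,
for all $\mu$, $\theta$ and all momentum fields $p=\varphi(x)$,
\begin{equation}\label{intro-cond}
\int\Big[\theta\,D_\theta H
+\frac{|(\pa_{pp}H)^{-1/2}D_\theta\pa_pH|^2}{4(1-a)}\Big]d\mu
\le\kappa\,\E\big[\operatorname{Var}
\big(\theta(\xi)\,\big|\,\xi+\sqrt\tau Z\big)\big].
\end{equation}
Here $\xi$ has law $\mu$ and $Z$ is an independent standard Gaussian. The
constants $a,\kappa,\tau$ are tied to upper bounds for $|\pa_pH|$ and
$\pa_{pp}H$ by an explicit inequality that involves neither $T$ nor $G$
(Definition \ref{def-H}). The right side measures the oscillation of
$\theta$ at the scale $\sqrt\tau$. So a sign is required only above that
scale, and the noise takes care of smaller scales.

Theorem \ref{thm-main} states that \eqref{master} is globally well-posed
if $H$ is coarsely monotone and $G$ satisfies \eqref{LLmon}. It is enough
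to impose the condition for $|p|\le R$ if $|\pa_xV|\le R$ is known a
priori. This contains the separable Lasry--Lions theorem for smooth data,
and it applies to two classes of non-separable Hamiltonians.

The first class is $H=h(x,p,\phi_\ell*\mu(x))$. Suppose that $h(x,p,r)$
satisfies a strict form of the inequality that Lions \cite{Lions} found
for local couplings (see also \cite{AP}), and that $\pa_ph$, $\pa_{pp}h$
and $r\pa_rh$ are bounded. Then $H$ is coarsely monotone for all small
$\ell$. For \eqref{cong} these bounds hold only for bounded $p$. There we
obtain well-posedness for all $T$ when $0<\alpha<2$, $G$ is monotone with
bounded oscillation, and $\ell\le\ell_0(G)$. A one-dimensional example
with two equilibria shows that $\ell_0$ must depend on $G$.

The second class is $H=H_0-A\,\Psi*\mu$, where $\Psi$ is any Schwartz
kernel with positive Fourier transform. We ask that $\pa_pH_0$ and
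$\pa_{pp}H_0$ be bounded, and that the dependence of $H_0$ on $\mu$ decay
with distance, uniformly in $p$. No sign condition is placed on this
dependence. Then $H$ is coarsely monotone for all large $A$.

The proof propagates the infinitesimal form of \eqref{LLmon} for
\[
V(t,x,\mu)+\lambda\int_0^\tau
\big(\gamma_s*\log(\gamma_s*\mu)\big)(x)\,ds,
\]
where $\gamma_s$ is the heat kernel. Lemma \ref{lem-diss} shows that the
added entropy dissipates the conditional variance in \eqref{intro-cond}.
This holds for arbitrary, possibly atomic, initial laws, and it uses no
derivative of the drift. The resulting estimate controls $\pa_xV$ by
$W_1$ plus the square root of a relative entropy. Using the noise once
more, we turn this into a $W_2$--Lipschitz bound, and the local theory and
continuation scheme of \cite{GMMZ} conclude.

The closest earlier idea is that diffusion can compensate for a lack of
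monotonicity. It was suggested by Lions and developed by Cirant and
Porretta \cite{CP} for separable systems with local couplings. Their
threshold depends on the supremum of the initial density, which, as they
note, obstructs the use of the master equation. On finite state spaces,
uniqueness for non-separable Hamiltonians was proved in \cite{Gueant} by a
Lions-type criterion and in \cite{CDF} by strong monotonicity. For
quadratic Hamiltonians, adding a multiple of $\log\mu$ to the value
function is familiar from Schr\"odinger bridges \cite{CGP}.

Section \ref{sec-prel} introduces the smoothed entropy. Section
\ref{sec-H} presents the condition on $H$ and the examples. Sections
\ref{sec-V} and \ref{sec-Lip} contain the propagation and Lipschitz
estimates, and Section \ref{sec-global} the well-posedness results. Two
technical proofs are given in the appendix.

\section{Preliminaries}\label{sec-prel}

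\subsection{Notation and linear derivatives}
We use the probability space $\Omega_0\times\Omega_1$, the Wasserstein
gradient $\pa_\mu$, and the classes $\mathcal C^2$ and
$\mathcal C^{1,2,2}$ of \cite[Section 2]{GMMZ}. The common noise $B^0$
lives on $\Omega_0$ and generates $(\cF^0_t)$. The idiosyncratic noise $B$
and the initial states live on $\Omega_1$. We write $W_q$ for the
Wasserstein distances, $\cH(\cdot|\cdot)$ for relative entropy, and
$\B_r(z)$ for closed balls, with $\B_r=\B_r(0)$ and $\B_\infty=\R^d$. The
norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $L^2_0(\mu)$ is its subspace of
scalar functions with mean zero.

Let $U\in\mathcal C^2(\cP_2)$ have bounded derivatives. It has a linear
derivative $\frac{\delta U}{\delta\mu}(\mu,y)$, whose gradient in $y$ is
$\pa_\mu U$ \cite[Vol.~I, Section 5.4.1]{CD}. For $\theta\in L^2_0(\mu)$
set
\[
D_\theta U(\mu):=\int\frac{\delta U}{\delta\mu}(\mu,y)\theta(y)\mu(dy).
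\]
Since $\pa_\mu U$ is $W_1$--Lipschitz in $\mu$, integration along a
segment and Kantorovich duality give
\begin{equation}\label{taylor}
|U(\mu')-U(\mu)-D_\theta U(\mu)|\le CW_1(\mu,\mu')^2
\quad\text{if }\mu'=(1+\theta)\mu\in\cP_2 .
\end{equation}

\subsection{The Lasry--Lions monotonicity and the smoothed entropy}
For $U\in\mathcal C^2(\R^d\times\cP_2)$ with bounded derivatives, put
\[
\LL_\mu U(\theta):=\int D_\theta U(x,\mu)\,\theta(x)\,\mu(dx).
\]
This form is continuous on $L^2_0(\mu)$. By \eqref{taylor} and integration
along segments, \eqref{LLmon} holds if and only if $\LL_\mu U\ge0$ for all
$\mu$.

Let $\gamma_s$ be the density of $\sqrt sZ$, and let $\xi$ have law $\mu$
and be independent of $Z$. Put $Y_s=\xi+\sqrt sZ$ and
$k_s=\gamma_s*(\theta\mu)/\gamma_s*\mu$, so that
$k_s(Y_s)=\E[\theta(\xi)|Y_s]$. Define
\begin{gather*}
\chi_s(\mu,\theta):=\E|k_s(Y_s)|^2,\qquad
S_\tau(\mu,\theta):=\int_0^\tau\chi_s(\mu,\theta)\,ds
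\le\tau\|\theta\|_\mu^2,\\
Q_s(\mu,\theta):=\E|\theta(\xi)-k_s(Y_s)|^2
=\|\theta\|_\mu^2-\chi_s(\mu,\theta).
\end{gather*}
These quadratic forms are invariant under translations of $\R^d$. The form
$\chi_s$ is the second variation of the entropy of $\gamma_s*\mu$ in the
direction $\theta\mu$. Since $Q_s\le\E|\theta(\xi)-\psi(Y_s)|^2$ for every
$\psi\in C_b(\R^d)$, we have $Q_s\to0$ as $s\to0$.

\begin{defn}\label{def-U}
The function $U$ is \emph{coarsely monotone with parameters}
$(\lambda,\tau)$ if
\[
\LL_\mu U(\theta)+\lambda S_\tau(\mu,\theta)\ge0
\qquad\text{for all }\mu\in\cP_2,\ \theta\in L^2_0(\mu).
\]
\end{defn}

A Lasry--Lions monotone function has this property for all
$\lambda,\tau>0$. The next lemma is the main tool of the paper.

\begin{lem}\label{lem-diss}
Let $b,b'$ be bounded Borel vector fields with $|b|\le M$. Let
$\mu_t,\mu'_t$, $t\in[t_0,T]$, be weakly continuous curves in $\cP_2$
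solving
\[
\pa_t\mu=\tfrac12\Delta\mu-\nabla\cdot(b\mu),\qquad
\pa_t\mu'=\tfrac12\Delta\mu'-\nabla\cdot(b'\mu').
\]
Suppose that $\mu'_t=(1+\theta_t)\mu_t$ with
$\sup_t\|\theta_t\|_{\mu_t}<\infty$. Write $S(t)=S_\tau(\mu_t,\theta_t)$,
$Q(t)=Q_\tau(\mu_t,\theta_t)$ and
$e(t)=\|(b'_t-b_t)(1+\theta_t)\|_{\mu_t}$. Then
\[
S(T)-S(t_0)\le\int_{t_0}^T
\Big[-(1-M\sqrt{2\tau})\,Q(t)+2\sqrt{\tau Q(t)}\,e(t)\Big]dt.
\]
\end{lem}

\begin{proof}
For $s>0$ let $f=\gamma_s*\mu_t>0$, $k=\gamma_s*(\theta_t\mu_t)/f$, and
\[
j_0=\gamma_s*(b_t\mu_t),\qquad j_1=\gamma_s*(b'_t\mu'_t-b_t\mu_t).
\]
The functions $f$ and $fk$ are smooth in $(s,y)$ and Lipschitz in $t$.
They solve the heat equation in $(s,y)$, and
\[
(\pa_t-\pa_s)f=-\nabla\cdot j_0,\qquad
(\pa_t-\pa_s)(fk)=-\nabla\cdot j_1 .
\]
The chain rule gives
\begin{align}
\pa_s(fk^2)&=\tfrac12\Delta(fk^2)-f|\nabla k|^2,\label{id1}\\
(\pa_t-\pa_s)(fk^2)&=\nabla\cdot(k^2j_0-2kj_1)
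+2\nabla k\cdot(j_1-kj_0).\label{id2}
\end{align}
By the Cauchy--Schwarz inequality, $fk^2$, $k^2j_0$ and $kj_1$ are bounded
in $L^1(\R^d)$, uniformly in $(t,s)$. Hence the first terms on the right
sides vanish in the limit when tested against cut-offs
$\zeta(y/n)\uparrow1$. From \eqref{id1}, monotone convergence and
$Q_{0+}=0$, we get the classical identity
\begin{equation}\label{debruijn}
Q_s=\int_0^s\mathcal I_r\,dr,\qquad
\mathcal I_s:=\int f|\nabla k|^2dy=\E|\nabla k(Y_s)|^2 .
\end{equation}

Next, $b'\mu'-b\mu=b\theta\mu+(b'-b)(1+\theta)\mu$. Therefore
\[
(j_1-kj_0)(y)=\int\gamma_s(y-x)
\Big[b(x)\big(\theta(x)-k(y)\big)+\big((b'-b)(1+\theta)\big)(x)\Big]
\mu_t(dx),
\]
and so
\[
\int|\nabla k|\,|j_1-kj_0|\,dy\le\sqrt{\mathcal I_s}\,\big(M\sqrt{Q_s}+e\big).
\]
By \eqref{debruijn} and the Cauchy--Schwarz inequality,
\[
\int_0^\tau\sqrt{\mathcal I_sQ_s}\,ds
\le\Big(\tau\int_0^\tau Q_s\,\pa_sQ_s\,ds\Big)^{1/2}
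=\sqrt{\tau/2}\;Q_\tau,\qquad
\int_0^\tau\sqrt{\mathcal I_s}\,ds\le\sqrt{\tau Q_\tau}.
\]
Integrate \eqref{id2} over $[t_0,T]\times[s_0,\tau]\times\R^d$, using the
cut-offs, and let $s_0\to0$. The left side tends to
$S(T)-S(t_0)+\int_{t_0}^TQ\,dt$. The right side is at most
$\int_{t_0}^T[M\sqrt{2\tau}\,Q+2\sqrt{\tau Q}\,e]\,dt$.
\end{proof}

\subsection{The master equation and its characteristics}\label{sec-char}
Call $U(x,\mu)$ \emph{regular} if $U$, $\pa_xU$, $\pa_{xx}U$, $\pa_\mu U$
and $\pa_{x\mu}U$ are of class $\mathcal C^2$ with bounded first and
second derivatives. A \emph{regular solution} on $[t_0,T]$ is a
$\mathcal C^{1,2,2}$ solution of \eqref{master} such that each
$V(t,\cdot,\cdot)$ is regular, these derivatives being continuous in $t$
and bounded uniformly in $t$.

Let $H$ satisfy Assumption \ref{ass-reg} below, and let $V$ be a regular
solution. For $\xi$ of law $\mu\in\cP_2$, consider the Lipschitz
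McKean--Vlasov equation
\[
dX_t=b_t(X_t)dt+dB_t+\beta\,dB^0_t,\qquad X_{t_0}=\xi,\qquad
\mu_t=\mathcal L(X_t|\cF^0_t),
\]
where
\[
u_t=V(t,\cdot,\mu_t),\qquad b_t=-\pa_pH(\cdot,\mu_t,\nabla u_t),\qquad
H_t=H(\cdot,\mu_t,\nabla u_t).
\]
Suppose that $dY_t=c_t\,dt+O_t\,dB_t+\beta\,dB^0_t$, where $c$ and $O$ are
progressively measurable, $c$ is bounded and $O_t$ is orthogonal. It\^o's
formula \cite[Section 2.2]{GMMZ} and \eqref{master} give
\begin{equation}\label{ito}
d\,u_t(Y_t)=\big[H_t(Y_t)+c_t\cdot\nabla u_t(Y_t)\big]dt
+d(\text{martingale}).
\end{equation}
Primes denote the same objects for a second initial state $\xi'$ of law
$\mu'$. We set
\[
w_t=\nabla u'_t-\nabla u_t,\qquad v_t=b'_t-b_t .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{forward}
|X'_t-X_t|\le C\Big(|\xi'-\xi|+\int_{t_0}^t|v_s(X_s)|\,ds\Big),
\end{equation}
where $C$ depends only on $T$ and the Lipschitz constant of $b'$ in $x$.

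For almost every $\omega^0\in\Omega_0$, the process
$X_t-\beta(B^0_t-B^0_{t_0})$ is a diffusion on $\Omega_1$ with unit noise
and a bounded drift that is Lipschitz in space. Its law at time $t$ is a
translate of $\mu_t(\omega^0)$, and the same translation works for $X'$.
We refer to this as \emph{freezing the common noise}.

\section{The coarse monotonicity of non-separable $H$}\label{sec-H}

\begin{assum}\label{ass-reg}
(i) $G$ is regular.

(ii) $H$ has jointly continuous derivatives of orders one to five in all
variables, including those created by $\pa_\mu$. They are bounded on
$\{|p|\le R\}$ for each $R<\infty$.

(iii) $\pa_{pp}H>0$ and $|\pa_xH|\le C(1+|p|)$.
\end{assum}

We take the local theory from \cite[Propositions 6.1 and 6.2, and Step 2
of the proof of Theorem 6.3]{GMMZ}. It uses no monotonicity.

\begin{prop}[\cite{GMMZ}]\label{prop-local}
Let Assumption \ref{ass-reg} hold. Let $L_0$ bound $|\pa_xG|$ and
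$|\pa_{xx}G|$, and let $L_2$ be a $W_2$--Lipschitz constant of $G$ and
$\pa_xG$.

(i) Every regular solution on $[t_0,T]\subset[0,T]$ satisfies
$|\pa_xV|,|\pa_{xx}V|\le C^x$, where $C^x=C^x(d,T,H,L_0)$.

(ii) There is a regular solution on $[T-\eta,T]$ for some
$\eta=\eta(d,T,H,L_0,L_2)>0$.

(iii) On any $[t_0,T]$ there is at most one classical solution with
bounded $\pa_xV$, $\pa_{xx}V$, $\pa_\mu V$ and $\pa_{x\mu}V$.
\end{prop}

We first show that \eqref{LLmon} has to be weakened. It was observed in
\cite{LLMS} that a known sufficient condition for its propagation forces
separability. Here we assume only the propagation itself.

\begin{prop}\label{prop-rigid}
Let $H$ satisfy Assumption \ref{ass-reg}. Suppose that for every
$g\in C_c^\infty(\R^d)$ the regular solution with $G(x,\mu)=g(x)$
satisfies \eqref{LLmon} for $t$ near $T$. Then $H$ has the form
\eqref{sep}, and $F$ satisfies \eqref{LLmon}.
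\end{prop}

\begin{proof}
At time $T$ there is equality in \eqref{LLmon}, and
$\pa_tV=H(x,\mu,\nabla g)-\frac{\widehat\beta^2}2\Delta g$. So, for
finitely supported $\mu,\mu'$,
\[
\int\big[H(x,\mu',\nabla g(x))-H(x,\mu,\nabla g(x))\big](\mu'-\mu)(dx)\le0 .
\]
Consequently, for finitely supported probability measures $\pi,\pi'$ on
$\R^{2d}$ with first marginals $\mu,\mu'$,
\begin{equation}\label{phase}
\int\big[H(x,\mu',p)-H(x,\mu,p)\big](\pi'-\pi)(dx,dp)\le0 .
\end{equation}
Indeed, we can prescribe $\nabla g$ when all the atoms have distinct
positions, and the general case follows by continuity.

Fix $x$. Let $\mu,\bar\mu$ be finitely supported with $\mu(\{x\})>0$, and
let $\pi_p$ be the lift of $\mu$ with momentum $p$ at $x$ and $0$
elsewhere. Apply \eqref{phase} to $\pi=\pi_p$ and
$\pi'=(1-\e)\pi_{p'}+\e\,\bar\mu\otimes\delta_0$. Dividing by $\e$ and
letting $\e\to0$ gives $\Gamma(p')\le\Gamma(p)$, where
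$\Gamma(p)=\frac d{d\e}H(x,(1-\e)\mu+\e\bar\mu,p)|_{\e=0}$. Thus $\Gamma$
is constant. It follows that $H(x,\cdot,p)-H(x,\cdot,0)$ is constant on
the convex set of finitely supported measures charging $x$. This set is
dense, which proves \eqref{sep}. Taking $g=0$ shows that $F$ is monotone.
\end{proof}

For $a\in(0,1)$, $\theta\in L^2_0(\mu)$ and a bounded continuous
$\varphi:\R^d\to\R^d$, set
\[
\LL^{\varphi,a}_\mu H(\theta):=\int\Big[\theta(x)\,D_\theta H
+\frac{|(\pa_{pp}H)^{-1/2}D_\theta\pa_pH|^2}{4(1-a)}\Big]\mu(dx).
\]
The derivatives of $H$ are evaluated at $(x,\mu,\varphi(x))$.

\begin{defn}\label{def-H}
Let $R\in(0,\infty]$. The Hamiltonian $H$ is \emph{coarsely monotone on}
$\B_R$ if there are $M,\Lambda,\tau>0$, $a\in(0,1)$ and $\kappa\ge0$ with
the following properties. For $p\in\B_R$ we have $|\pa_pH|\le M$ and
$\pa_{pp}H\le\Lambda I_d$. The constants satisfy
\begin{equation}\label{const}
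\rho:=1-M\sqrt{2\tau}>0,\qquad\kappa<\frac{a\rho^2}{4\Lambda\tau}.
\end{equation}
Finally, for all $\mu\in\cP_2$, $\theta\in L^2_0(\mu)$ and bounded
continuous $\varphi:\R^d\to\B_R$,
\begin{equation}\label{Hmon}
\LL^{\varphi,a}_\mu H(\theta)\le\kappa\,Q_\tau(\mu,\theta).
\end{equation}
\end{defn}

\begin{assum}\label{ass-mon}
$H$ is coarsely monotone on $\B_R$, and $G$ is coarsely monotone with
parameters $(\lambda,\tau)$, where $\lambda:=a\rho/(2\Lambda\tau)$.
\end{assum}

\begin{rem}\label{rem-H}
(i) Condition \eqref{const} holds if $8M^2\tau\le1$ and
$16\Lambda\tau\kappa<a$.

(ii) If $F$ satisfies \eqref{LLmon}, then $H-F$ is coarsely monotone
whenever $H$ is, with the same constants.

(iii) A Hamiltonian \eqref{sep} satisfying Assumption \ref{ass-reg}, with
$F$ monotone, is coarsely monotone on every bounded ball. Take $\kappa=0$
and $\tau$ small.
\end{rem}

We turn to non-separable examples. Fix a non-negative
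$\phi\in C_c^\infty(\R^d)$, supported in $\B_1$, with $\phi(0)>0$. Let
$\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$. The kernel need not be even or
positive definite.

\begin{prop}\label{prop-lions}
Let $h(x,p,r)$ be smooth, and let $H=h(x,p,\phi_\ell*\mu(x))$. Suppose
that for some $a\in(0,1)$ and all $x\in\R^d$, $p\in\B_R$, $r\ge0$,
\begin{gather}
|\pa_ph|\le M,\qquad0<\pa_{pp}h\le\Lambda I_d,\qquad r|\pa_rh|\le K,\notag\\
r\,|(\pa_{pp}h)^{-1/2}\pa_{pr}h|^2\le-4(1-a)^2\,\pa_rh .\label{lions}
\end{gather}
There is $c=c(d,\phi)>0$ such that $H$ is coarsely monotone on $\B_R$
whenever
\[
\ell^2\big(M^2+\Lambda K/a^2\big)\le c .
\]
\end{prop}

For $a=0$, \eqref{lions} is Lions' condition for local couplings.

\begin{proof}
Let $r=\phi_\ell*\mu$, which is positive on the support of $\mu$. Put
$\cA\theta=\phi_\ell*(\theta\mu)/r$ and
$m=-r\,\pa_rh(\cdot,\varphi,r)\in[0,K]$. Then $D_\theta H=-m\cA\theta$ and
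$D_\theta\pa_pH=r\,\pa_{pr}h\,\cA\theta$. By \eqref{lions},
\begin{equation}\label{lions2}
\LL^{\varphi,a}_\mu H(\theta)
\le\int m\big[\cA\theta\,(\cA\theta-\theta)-a(\cA\theta)^2\big]d\mu
\le\frac K{4a}\|\theta-\cA\theta\|_\mu^2 .
\end{equation}

In the rest of the proof $C=C(d,\phi)$. A covering argument known from
kernel regression \cite{DW} shows that $\cA$ is bounded on $L^2(\mu)$.
Choose $r_0>0$ with $\phi\ge\phi(0)/2$ on $\B_{r_0}$, and partition
$\B_\ell(y)$ into at most $C$ Borel sets $E_j$ of diameter at most
$r_0\ell$. On $E_j$ we have $r\ge\frac12\ell^{-d}\phi(0)\mu(E_j)$. Hence
$\int\phi_\ell(x-y)r(x)^{-1}\mu(dx)\le C$ for all $y$. Jensen's inequality
now gives $\|\cA\psi\|_\mu\le C\|\psi\|_\mu$ for all $\psi\in L^2(\mu)$.

Take $\tau=\ell^2$. On $\B_\ell(z)$ we have, $\mu$-a.e.,
\[
\theta-\cA\theta=(I-\cA)\big[(\theta-k_\tau(z))\mathbf 1_{\B_{2\ell}(z)}\big].
\]
Since $\ell^{-d}\le C\gamma_\tau$ on $\B_{2\ell}$, it follows that
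\[
\ell^{-d}\int_{\B_\ell(z)}|\theta-\cA\theta|^2d\mu
\le C\int\gamma_\tau(z-x)|\theta(x)-k_\tau(z)|^2\mu(dx).
\]
Integration in $z$ gives $\|\theta-\cA\theta\|_\mu^2\le CQ_\tau$. By
\eqref{lions2}, \eqref{Hmon} holds with $\kappa=CK/a$. Remark
\ref{rem-H}(i) concludes the proof.
\end{proof}

\begin{prop}\label{prop-aversion}
Let $\varrho(z)=(1+|z|)^{-d-1}$. Suppose that for all $x,p\in\R^d$,
$\mu\in\cP_2$ and $\theta\in L^2_0(\mu)$, the Hamiltonian $H_0$ satisfies
$|\pa_pH_0|\le M$, $0<\pa_{pp}H_0\le\Lambda I_d$ and
\[
|D_\theta H_0|+|(\pa_{pp}H_0)^{-1/2}D_\theta\pa_pH_0|
\le K\,\big(\varrho*(|\theta|\mu)\big)(x).
\]
Let $\Psi$ be a real Schwartz function with $\widehat\Psi>0$. Then there
is $A_0=A_0(d,M,\Lambda,K,\Psi)$ such that $H_0-A\,\Psi*\mu$ is coarsely
monotone on $\R^d$ for all $A\ge A_0$.
\end{prop}

\begin{proof}
Put $F=\Psi*\mu$, $\nu=\theta\mu$ and $N=\|\varrho*|\nu|\|_{L^2(\R^d)}$.
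Since $\varrho(z-y)\ge2^{-d-1}\varrho(z)$ for $|y|\le1$, we have
$\varrho\le C\varrho*\varrho$, and $\varrho\le C\varrho*\gamma_\tau$ for
$\tau\le1$, with $C=C(d)$. The first inequality gives
$\int\varrho*|\nu|\,d|\nu|\le CN^2$ and $\|\varrho*|\nu|\|_\infty\le CN$.
Thus
\[
\LL^{\varphi,1/2}_\mu H_0(\theta)\le C_1N^2,\qquad C_1=C_1(d,K).
\]
Moreover,
\[
(\gamma_\tau*|\nu|)(y)\le|(\gamma_\tau*\nu)(y)|
+\int\gamma_\tau(y-x)|\theta(x)-k_\tau(y)|\,\mu(dx),
\]
and the last term has $L^1$ norm at most $\sqrt{Q_\tau}$. The second
inequality for $\varrho$ and Young's convolution inequality give
\begin{equation}\label{N}
N\le C_2\big(\|\gamma_\tau*\nu\|_{L^2}+\sqrt{Q_\tau}\big),\qquad C_2=C_2(d).
\end{equation}

Set $\kappa=8C_1C_2^2$, and fix $\tau\le1$ as in Remark \ref{rem-H}(i)
with $a=1/2$. Note that
$\LL_\mu F(\theta)=(2\pi)^{-d}\int\widehat\Psi|\widehat\nu|^2$. Splitting
the frequencies at radius $n$, we find
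\[
\|\gamma_\tau*\nu\|_{L^2}\le C_{n,\Psi}\sqrt{\LL_\mu F(\theta)}
+e^{-\tau n^2/4}\|\gamma_{\tau/2}*\nu\|_{L^2}.
\]
The last norm is at most $C_\tau N$, because
$\gamma_{\tau/2}\le C_\tau\varrho$. Choose $n$ so that
$C_2C_\tau e^{-\tau n^2/4}\le1/2$. Then \eqref{N} gives
$C_1N^2\le\kappa C_{n,\Psi}^2\LL_\mu F(\theta)+\kappa Q_\tau$, and we may
take $A_0=\kappa C_{n,\Psi}^2$.
\end{proof}

\begin{exa}\label{exa}
(i) Let players have speed at most one and running cost
$c(r)(1-\sqrt{1-|\dot x|^2})$, with $c(r)=1+\log(1+r)$. Then
$h=\sqrt{c^2+|p|^2}-c$. With $s=c/\sqrt{c^2+|p|^2}$,
\[
-\pa_rh=c'(1-s),\qquad
r|(\pa_{pp}h)^{-1/2}\pa_{pr}h|^2=\frac{rc'}{c}\,s(1+s)(-\pa_rh)\le-2\pa_rh .
\]
So Proposition \ref{prop-lions} applies with $R=\infty$, $M=\Lambda=K=1$
and $a=1-2^{-1/2}$.

(ii) Proposition \ref{prop-aversion} applies to
$H_0=\sqrt{c^2+|p+q|^2}+f$. Here $c\ge1$, $q$ and $f$ are any smooth
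functions of $(x,\Phi*\mu(x))$ with bounded derivatives, and $\Phi$ is a
vector of Schwartz kernels.

(iii) For \eqref{cong} with $0<\alpha<2$ we have
$r|(\pa_{pp}h)^{-1/2}\pa_{pr}h|^2=\frac{2\alpha r}{1+r}(-\pa_rh)$. So
Proposition \ref{prop-lions} applies on each bounded ball $\B_R$, with
$M=R$, $\Lambda=1$, $K=R^2$ and $a=1-\sqrt{\alpha/2}$.

For $p\ne0$, the Hamiltonians in (i) and (iii) are bounded and
non-constant in $x$. They are therefore not concave in $x$, and so not
displacement monotone \cite[Remark 3.6(iii)]{GMMZ}.
\end{exa}

\section{The coarse monotonicity of $V$}\label{sec-V}

Condition \eqref{const} says that $\kappa<\lambda\rho/2$. Therefore
\[
c_0:=\frac a\Lambda-\frac{\lambda^2\tau}{\lambda\rho-\kappa}
>\frac a\Lambda-\frac{2\lambda\tau}{\rho}=0 .
\]
We use the notation of Section \ref{sec-char}.

\begin{thm}\label{thm-prop}
Let Assumptions \ref{ass-reg} and \ref{ass-mon} hold. Let $V$ be a regular
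solution on $[t_0,T]$ with $|\pa_xV|\le R$. Then $V(t,\cdot,\cdot)$ is
coarsely monotone with parameters $(\lambda,\tau)$ for all $t\in[t_0,T]$.
Moreover, let $\theta\in L^2_0(\mu)$ be bounded and
$\mu'=(1+\e\theta)\mu$. Then, as $\e\downarrow0$,
\begin{equation}\label{rate}
c_0\,\E\int_{t_0}^T\|v_t\|_{\mu_t}^2dt
\le\int(u'_{t_0}-u_{t_0})\,d(\mu'-\mu)
+\lambda\e^2S_\tau(\mu,\theta)+O(\e^3).
\end{equation}
\end{thm}

\begin{proof}
The constants in the $O(\cdot)$ terms are deterministic and independent of
$t$ and $x$. They may depend on $V$, $\mu$ and $\theta$.

\emph{Step 1. The size of the perturbation.} Since $V$ is regular,
$\|v_t\|_\infty+\|w_t\|_\infty\le CW_1(\mu_t,\mu'_t)$. Choose $(\xi,\xi')$
optimal for $W_1$, and take conditional expectations in \eqref{forward}.
Gr\"onwall's inequality gives
\[
W_1(\mu_t,\mu'_t)+\|v_t\|_\infty+\|w_t\|_\infty=O(\e).
\]
Freeze the common noise. By Girsanov's theorem, the law of the path $X'$
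has a density with respect to that of $X$. Its second moment is at most
\[
(1+\e^2\|\theta\|_\mu^2)\exp\int_{t_0}^T\|v_t\|_\infty^2dt=1+O(\e^2).
\]
By Jensen's inequality, $\mu'_t=(1+\theta_t)\mu_t$ with
$\theta_t\in L^2_0(\mu_t)$ and $\|\theta_t\|_{\mu_t}=O(\e)$.

\emph{Step 2. The Lasry--Lions bracket.} Let
$I(t)=\E\int(u'_t-u_t)\,d(\mu'_t-\mu_t)$. Apply \eqref{ito} to $u$ and
$u'$, along $X$ and along $X'$. This gives
\[
\dot I(t)=\E\Big[\int(H'_t-H_t+b_t\cdot w_t)\,\theta_t\,d\mu_t
+\int v_t\cdot w_t\,d\mu'_t\Big].
\]
Evaluate the derivatives of $H$ at $(x,\mu_t,\nabla u_t(x))$, and set
$P=\pa_{pp}H$, $q=D_{\theta_t}\pa_pH$ and $\bar v=-(Pw_t+q)$. By
\eqref{taylor} and Step 1,
\[
H'_t-H_t+b_t\cdot w_t=D_{\theta_t}H+O(\e^2),\qquad v_t=\bar v+O(\e^2).
\]
Young's inequality and $P\le\Lambda I_d$ give
\[
\bar v\cdot w_t=-|P^{-1/2}\bar v|^2-P^{-1/2}\bar v\cdot P^{-1/2}q
\le-\frac a\Lambda|\bar v|^2+\frac{|P^{-1/2}q|^2}{4(1-a)}.
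\]
Replacing $\mu'_t$ by $\mu_t$ in the last integral of $\dot I$ costs
$O(\e^3)$. We apply \eqref{Hmon} for each $\omega^0$, with
$\varphi=\nabla u_t$, and obtain
\begin{equation}\label{Idot}
\dot I(t)\le\E\Big[\kappa Q(t)-\frac a\Lambda\|v_t\|^2_{\mu_t}\Big]+O(\e^3),
\qquad Q(t):=Q_\tau(\mu_t,\theta_t).
\end{equation}

\emph{Step 3. Adding the entropy.} Let $S(t)=S_\tau(\mu_t,\theta_t)$.
Since $S_\tau$ and $Q_\tau$ are translation invariant, Lemma
\ref{lem-diss} applies with the common noise frozen. By Step 1,
$e(t)=\|v_t\|_{\mu_t}+O(\e^2)$ and $Q(t)=O(\e^2)$. Combining the lemma
with \eqref{Idot}, we get
\begin{align*}
\big[I+\lambda\E S\big]_{t_0}^T
&\le-\E\int_{t_0}^T\Big[(\lambda\rho-\kappa)Q
-2\lambda\sqrt{\tau Q}\,\|v_t\|_{\mu_t}
+\frac a\Lambda\|v_t\|_{\mu_t}^2\Big]dt+O(\e^3)\\
&\le-c_0\,\E\int_{t_0}^T\|v_t\|_{\mu_t}^2dt+O(\e^3).
\end{align*}
By \eqref{taylor} and the assumption on $G$,
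\[
I(T)+\lambda\E S(T)
=\E\big[\LL_{\mu_T}G(\theta_T)+\lambda S_\tau(\mu_T,\theta_T)\big]+O(\e^3)
\ge-C\e^3 .
\]
This proves \eqref{rate}. Dividing it by $\e^2$ and letting $\e\to0$ gives
\[
\LL_\mu V(t_0,\cdot,\cdot)(\theta)+\lambda S_\tau(\mu,\theta)\ge0 .
\]
The inequality extends to $L^2_0(\mu)$ by density, and $t_0$ may be
replaced by any later time.
\end{proof}

\section{The a priori Lipschitz continuity of $V$ in the measure variable}
\label{sec-Lip}

\begin{thm}\label{thm-lip}
Under the hypotheses of Theorem \ref{thm-prop}, $V$ and $\pa_xV$ are
$W_2$--Lipschitz in $\mu$. The Lipschitz constant $C^\mu$ depends only on
$d$, $T$, $G$, $H$ and the constants in Definition \ref{def-H}. In
particular, it does not depend on $t_0\in[0,T]$.
\end{thm}

\begin{proof}
In this proof $C$ has the same dependence as $C^\mu$. By Proposition
\ref{prop-local}(i), the drifts $b,b'$ are bounded and Lipschitz in $x$
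with such a constant. It suffices to prove each estimate at time $t_0$,
since $V$ is also a regular solution on $[t,T]$ for $t>t_0$.

\emph{Step 1. A backward estimate.} Let $\mu,\mu'\in\cP_2$ and
$\overline W=\sup_t\E\,W_1(\mu_t,\mu'_t)$. Use \eqref{ito} with $c=0$ and
$O=I_d$, and integrate out $B$. With $x_s=x+\beta(B^0_s-B^0_t)$,
\[
u_t(x)=\E\Big[(\gamma_{T-t}*u_T)(x_T)
-\int_t^T(\gamma_{s-t}*H_s)(x_s)\,ds\,\Big|\,\cF^0_t\Big].
\]
Subtract this from the formula for $u'$ and differentiate in $x$. Since
$\|H'_s-H_s\|_\infty\le C(W_1(\mu_s,\mu'_s)+\|w_s\|_\infty)$, we get
\[
\E\|w_t\|_\infty\le C\overline W
+C\int_t^T(s-t)^{-1/2}\,\E\|w_s\|_\infty\,ds .
\]
The singular Gr\"onwall inequality gives
$\sup_t\E\|w_t\|_\infty\le C\overline W$. Returning to the formula for
$u'-u$, we conclude that
\begin{equation}\label{backward}
\|u'_{t_0}-u_{t_0}\|_\infty+\|w_{t_0}\|_\infty\le C\overline W .
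\end{equation}

\emph{Step 2. An estimate in relative entropy.} We claim that for all
$t\in[t_0,T]$ and $\mu,\mu'\in\cP_2$,
\begin{equation}\label{entlip}
\|\pa_xV(t,\cdot,\mu')-\pa_xV(t,\cdot,\mu)\|_\infty
\le C\big(W_1(\mu,\mu')+\cH(\mu'|\mu)^{1/2}\big).
\end{equation}
First let $\mu'=(1+\e\theta)\mu$ as in Theorem \ref{thm-prop}. The
integral on the right of \eqref{rate} is at most
$\|w_{t_0}\|_\infty W_1(\mu,\mu')$. Hence \eqref{backward},
\eqref{forward} and \eqref{rate} give
\[
\|w_{t_0}\|_\infty^2\le C\big(W_1(\mu,\mu')^2
+\|w_{t_0}\|_\infty W_1(\mu,\mu')+\e^2\|\theta\|_\mu^2\big)+O(\e^3).
\]
Therefore
\begin{equation}\label{inf}
\|w_{t_0}\|_\infty\le C\big(W_1(\mu,\mu')+\e\|\theta\|_\mu\big)+O(\e^{3/2}).
\end{equation}

Now let $\mu,\mu'$ be arbitrary. For $s\in(0,1)$ put
$\mu^s=(1-s)\mu+s\mu'$ and $\theta^s=d(\mu'-\mu)/d\mu^s$. The function
$\theta^s$ is bounded, $\mu^{s+\e}=(1+\e\theta^s)\mu^s$, and
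$W_1(\mu^s,\mu^{s+\e})=\e W_1(\mu,\mu')$. Also,
\[
\min(s,1-s)\|\theta^s\|_{\mu^s}^2\le\int\frac{(d\mu'-d\mu)^2}{d\mu'+d\mu}
\le2\int\big(\sqrt{d\mu'}-\sqrt{d\mu}\big)^2\le2\cH(\mu'|\mu).
\]
By \eqref{inf}, the derivative of the Lipschitz map
$s\mapsto\pa_xV(t_0,x,\mu^s)$ is bounded by
\[
C\big(W_1(\mu,\mu')+\min(s,1-s)^{-1/2}\cH(\mu'|\mu)^{1/2}\big).
\]
Integration in $s$ proves \eqref{entlip}.

\emph{Step 3. From relative entropy to $W_2$.} Shift time so that $t_0=0$.
Choose $(\xi,\xi')$ optimal for $W_2$ and freeze the common noise. Let
$\Delta_t$ be the $L^2(\Omega_1)$ norm of $X'_t-X_t$. By \eqref{forward}
and \eqref{entlip},
\begin{equation}\label{Dv}
\Delta_t\le C\Big(\Delta_0+\int_0^t\|v_s\|_\infty ds\Big),\qquad
\|v_t\|_\infty\le C\big(\Delta_t+\cH(\mu'_t|\mu_t)^{1/2}\big).
\end{equation}
We bound the entropy by a coupling by change of measure, in the manner of
\cite{ATW}. For $s\in[t/2,t]$ let
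\[
Z_s=X'_s+\frac{2(t-s)}t\,(X_{t/2}-X'_{t/2}).
\]
Then $Z_{t/2}=X_{t/2}$ and $Z_t=X'_t$. The drift of $Z$ differs from
$b_s(Z_s)$ by at most $\|v_s\|_\infty+Ct^{-1}|X_{t/2}-X'_{t/2}|$.
Girsanov's theorem, applied conditionally on the past up to time $t/2$,
gives
\begin{equation}\label{entcost}
\cH(\mu'_t|\mu_t)\le\frac Ct\,\Delta_{t/2}^2+\int_{t/2}^t\|v_s\|_\infty^2ds .
\end{equation}
The function $f(t)=\sqrt t\,\|v_t\|_\infty$ is bounded. By \eqref{Dv},
\eqref{entcost} and H\"older's inequality,
\[
f(t)\le C\Big(\Delta_0+\int_0^t\frac{f(s)}{\sqrt s}\,ds+\|f\|_{L^2(0,t)}\Big)
\le C\big(\Delta_0+\|f\|_{L^4(0,t)}\big).
\]
Gr\"onwall's inequality for $f^4$ gives $f\le C\Delta_0$. Then \eqref{Dv}
gives $\Delta_t\le C\Delta_0$, almost surely in $\omega^0$. Thus
$\overline W\le CW_2(\mu,\mu')$, and \eqref{backward} finishes the proof.
\end{proof}

\section{The global well-posedness}\label{sec-global}

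We say that \eqref{master} is \emph{well-posed} if it has exactly one
classical solution on $[0,T]$ with bounded $\pa_xV$, $\pa_{xx}V$,
$\pa_\mu V$ and $\pa_{x\mu}V$. The mean field equilibrium is then unique
for every initial law; see \cite[Remark 2.10(ii)]{GMMZ}. The following is
our main result.

\begin{thm}\label{thm-main}
Let $T>0$ and $\beta\ge0$, and let Assumption \ref{ass-reg} hold. Suppose
that $H$ is coarsely monotone on $\B_R$ and that $G$ is Lasry--Lions
monotone, or more generally that Assumption \ref{ass-mon} holds. If
$R<\infty$, suppose also that every regular solution on an interval
$[t_0,T]\subset[0,T]$ satisfies $|\pa_xV|\le R$. Then \eqref{master} is
well-posed. Its solution is regular, and it is coarsely monotone with
parameters $(\lambda,\tau)$ at all times.
\end{thm}

\begin{proof}
Proposition \ref{prop-local}(ii) provides a regular solution on some
$[t_0,T]$ with $t_0<T$. Consider any regular solution on such an interval.
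By Proposition \ref{prop-local}(i) and Theorem \ref{thm-lip}, each
$V(t_1,\cdot,\cdot)$ is a regular terminal cost with $L_0=C^x$ and
$L_2=C^\mu$. Let $\eta$ be the existence time for these two constants. It
does not depend on $t_0$.

Choose $t_1\in(t_0,T]$ with $t_1\le t_0+\eta/2$, and solve backwards from
$V(t_1,\cdot,\cdot)$. By Proposition \ref{prop-local}(iii), the new
solution agrees with $V$ on $[t_0,t_1]$. So $V$ extends to a regular
solution on $[(t_0-\eta/2)^+,T]$. After finitely many steps we reach time
$0$. Uniqueness follows from Proposition \ref{prop-local}(iii), and
monotonicity from Theorem \ref{thm-prop}.
\end{proof}

Taking $R=C^x$ and using Remark \ref{rem-H}(iii), we recover the separable
Lasry--Lions theorem. Taking $R=\infty$ and using Remark \ref{rem-H}(ii),
we obtain the following.

\begin{cor}\label{cor-bounded}
Let $H_1$ be one of the following Hamiltonians:

(i) $h(x,p,\phi_\ell*\mu(x))$, with $h$ and $\ell$ as in Proposition
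\ref{prop-lions} for $R=\infty$;

(ii) $H_0-A\,\Psi*\mu$, with $H_0$, $\Psi$ and $A\ge A_0$ as in
Proposition \ref{prop-aversion}.

\noindent Let $F$ and $G$ be Lasry--Lions monotone, and let $H=H_1-F$ and
$G$ satisfy Assumption \ref{ass-reg}. Then \eqref{master} is well-posed
for all $T>0$ and $\beta\ge0$. The thresholds on $\ell$ and $A$ do not
depend on $T$, $\beta$, $F$ or $G$.
\end{cor}

For the model \eqref{cong} we need a gradient bound that is independent of
$T$ and $\ell$. It is proved in the appendix.

\begin{lem}\label{lem-grad}
Let Assumption \ref{ass-reg} hold, and suppose that
$|H(x,\mu,p)-H(y,\mu,p)|\le|p|^2/2$ everywhere. Suppose also that, for
some $L,\varpi>0$,
\begin{equation}\label{osc}
|G(x,\mu)-G(y,\mu)|\le\min(L|x-y|,\varpi)\qquad\text{for all }x,y,\mu.
\end{equation}
Then every regular solution satisfies $|\pa_xV|\le Le^{\varpi/4}$.
\end{lem}

\begin{cor}\label{cor-quad}
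Let $H$ be given by \eqref{cong} with $0<\alpha<2$. Let $G$ be regular and
Lasry--Lions monotone, and satisfy \eqref{osc}. There is
$c=c(d,\phi,\alpha)>0$ such that, if $\ell Le^{\varpi/4}\le c$, then
\eqref{master} is well-posed for all $T>0$ and $\beta\ge0$.
\end{cor}

\begin{proof}
Let $R=Le^{\varpi/4}$. Choose a smooth Lipschitz function $\psi$ with
$\nabla^2\psi>0$ and $0\le\psi\le|p|^2/2$, such that $\psi=|p|^2/2$ on
$\B_R$. Replace $|p|^2/2$ by $\psi(p)$ in \eqref{cong}. The new
Hamiltonian satisfies the hypotheses of Lemma \ref{lem-grad}. By Example
\ref{exa}(iii), it is coarsely monotone on $\B_R$ when $\ell R\le c$.
Theorem \ref{thm-main} gives a solution with $|\pa_xV|\le R$, which
therefore solves the original equation. To compare two solutions, truncate
outside a ball containing both gradients and use Proposition
\ref{prop-local}(iii).
\end{proof}

Lions' inequality alone does not give uniqueness for a non-local coupling.
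The next result, also proved in the appendix, shows that the bound on
$\ell$ in Corollary \ref{cor-quad} cannot be made independent of $G$.

\begin{prop}\label{prop-nonunique}
Let $d=1$, $\beta=0$ and $\alpha,\ell>0$, and let $\phi$ be even. There
are a horizon $T$, an initial law, and a smooth terminal cost $G=G(x)$,
constant outside a compact set, for which the game with Hamiltonian
\eqref{cong} has at least two equilibria.
\end{prop}

\appendix
\section{Proofs of two technical results}

\begin{proof}[Proof of Lemma \ref{lem-grad}]
We use coupling by reflection; see \cite{PP} for this method and its PDE
counterpart. Let $R=Le^{\varpi/4}$ and $\omega(r)=4\log(1+Rr/4)$. Then
$\omega'=Re^{-\omega/4}$ and $4\omega''=-(\omega')^2$. In particular
$\omega'\ge L$ as long as $\omega\le\varpi$, so
$\omega(r)\ge\min(Lr,\varpi)$.

Fix $(t_0,\mu)$ and the associated $\mu_t$ and $u_t$. For $x\ne y$ put
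$n=(x-y)/|x-y|$, $P=\omega'(|x-y|)\,n$ and
\[
c_t(z)=-\int_0^1\pa_pH\big(z,\mu_t,P+s(\nabla u_t(z)-P)\big)ds .
\]
Then $H_t(z)+c_t(z)\cdot(\nabla u_t(z)-P)=H(z,\mu_t,P)$. Starting from
$(x,y)$, solve
\begin{align*}
dY_t&=c_t(Y_t)dt+dB_t+\beta\,dB^0_t,\\
d\bar Y_t&=c_t(\bar Y_t)dt+(I_d-2nn^\top)dB_t+\beta\,dB^0_t,
\end{align*}
with $n$, $P$ and $c_t$ computed at $(Y_t,\bar Y_t)$. The coefficients are
bounded, and Lipschitz away from the diagonal. Stop at
$\sigma_j=T\wedge\inf\{t:|Y_t-\bar Y_t|\le1/j\}$. Up to this time,
\[
d|Y_t-\bar Y_t|=n\cdot\big(c_t(Y_t)-c_t(\bar Y_t)\big)dt+2n\cdot dB_t .
\]
By \eqref{ito}, the process
$u_t(Y_t)-u_t(\bar Y_t)-\omega(|Y_t-\bar Y_t|)$ has drift
\[
H(Y_t,\mu_t,P)-H(\bar Y_t,\mu_t,P)-2\omega''
\ge-\tfrac12(\omega')^2-2\omega''=0 .
\]
It is thus a submartingale. Its value at $\sigma_j$ is at most
$\|\pa_xV\|_\infty/j$, by \eqref{osc}. Letting $j\to\infty$ gives
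$V(t_0,x,\mu)-V(t_0,y,\mu)\le\omega(|x-y|)\le R|x-y|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-nonunique}]
Choose $z>0$ with $\phi_\ell'(2z)<0$, and take the initial law
$\frac12(\delta_z+\delta_{-z})$. We construct one equilibrium in which the
two groups stay near $\pm z$, and one in which they move apart.

Take $T=\sigma^2$ and $G=\sigma^{-2}g$. After the time change
$t=\sigma^2s$, a player minimizes
\[
\E\Big[\frac12\int_0^1c(X_s,\mu_s)|\dot Y_s|^2ds+g(X_1)\Big],
\qquad X=Y+\sigma B,
\]
where $c(x,\mu)=(1+\phi_\ell*\mu(x))^\alpha\ge1$. For small $\eta>0$ and
$i\in\{0,1\}$ let $y^i_s=z+i\eta s$. Let
$\mathcal K_i\subset C([0,1];\cP_1)$ be the set of flows of even measures
with
\[
\sup_sW_1\big(\mu_s,\tfrac12(\delta_{y^i_s}+\delta_{-y^i_s})\big)
\le\eta^{5/4}.
\]
These two sets are closed, convex and disjoint. Since $\phi_\ell'(0)=0$,
there are constants $c_1,c_2>0$ such that, for $\mu\in\mathcal K_i$ and
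$x-z=O(\eta)$,
\begin{equation}\label{cexp}
c(x,\mu_s)=c_1-c_2(x-z+i\eta s)+O(\eta^{5/4}).
\end{equation}
Put $A=\frac{\eta^2}2(c_1-\frac34c_2\eta)$. Choose a smooth even
$g:\R\to[0,1]$ that equals $1$ outside the $\eta^3$-neighbourhoods of
$\pm z$ and $\pm(z+\eta)$. We require that $g(z+\eta)=0$, and that
$g\ge g(z)=A$ on the neighbourhood of $z$.

\emph{Step 1. The problem without noise.} Fix $\mu\in\mathcal K_i$, and
let $\cJ(Y)$ be the cost of a path $Y$ from $z$ when $\sigma=0$. By
\eqref{cexp},
\begin{equation}\label{Jy}
\cJ(y^0)=A,\qquad\cJ(y^1)=A+\tfrac{1-2i}8c_2\eta^3+O(\eta^{13/4}).
\end{equation}
We claim that, for small $\eta$ and some $C_3$ independent of $\eta$,
\begin{equation}\label{strict}
\cJ(Y)\le\cJ(y^i)+\eta^4\quad\Longrightarrow\quad
\|Y-y^i\|_\infty\le C_3\eta^{3/2}.
\end{equation}
Such a path has $\int|\dot Y|^2=O(\eta^2)$, and it ends within $\eta^3$ of
$z$ or of $z+\eta$. In the first case
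$\cJ(Y)\ge A+\frac12\int|\dot Y|^2$. By \eqref{Jy}, this forces $i=0$ and
$\int|\dot Y|^2\le2\eta^4$. In the second case \eqref{cexp} gives
$\int|\dot Y|^2\le\eta^2+O(\eta^3)$, and hence
$\int|\dot Y-\eta|^2=O(\eta^3)$. Also
$\int|\dot Y|^2\ge(\eta-\eta^3)^2$. Using \eqref{cexp} again, we get
$\cJ(Y)\ge\cJ(y^1)-O(\eta^{13/4})$, which forces $i=1$. This proves
\eqref{strict}.

\emph{Step 2. Small noise.} Fix a small $\eta$ with
$2C_3\eta^{3/2}\le\eta^{5/4}$. The estimates below are uniform in
$\mu\in\mathcal K_i$. Let $Y$ be optimal from $z$ for the noise level
$\sigma$. Comparison with deterministic paths shows that its expected cost
is at most $\inf\cJ+C\sigma$. The realized cost is non-negative. On
$E_\sigma=\{\|B\|_\infty\le\sigma^{-1/2}\}$ it is at least
$(1-C\sqrt\sigma)\cJ(Y)-C\sqrt\sigma$. Hence
$\E[(\cJ(Y)-\inf\cJ)\mathbf 1_{E_\sigma}]\to0$ as $\sigma\to0$. Since
$\E\|Y\|_\infty^2$ is bounded, \eqref{strict} gives
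$\E\|X-y^i\|_\infty\le\eta^{5/4}$ for small $\sigma$. By symmetry, the
best response map sends $\mathcal K_i$ into itself.

For fixed $\sigma$, the optimal feedbacks are uniformly bounded, by the
proof of Lemma \ref{lem-grad} and the truncation used in Corollary
\ref{cor-quad}. By standard parabolic estimates, they are uniformly
Lipschitz in $x$ and depend continuously on $\mu$. The best response map
is therefore continuous, with relatively compact range. Schauder's theorem
gives an equilibrium in each of $\mathcal K_0$ and $\mathcal K_1$.
\end{proof}

\end{document}
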